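\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cW}{\mathcal W}
\newcommand{\one}{\mathbf 1}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Be}{\operatorname{Be}}

\title{Asymptotically Optimal Sequential Multiple Testing\\ under Unknown Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the sequential identification of signals among $K$ jointly Gaussian data streams, with the two familywise error rates held below $\alpha$ and $\beta$. Put $L=|\log(\alpha\wedge\beta)|$. Dey and Bhandari obtained the first-order optimal expected sample size for fixed $K$ and a known common correlation. We allow the correlation matrix to be arbitrary and unknown, and $K$ to grow at any rate with $\log K=o(L)$. We determine the minimax expected sample size, including its leading constant, and attain it by a procedure whose error control is non-asymptotic. There are three regimes. If $K=o(L)$, a lower bound on the Mahalanobis separation of the signal configurations can replace knowledge of the matrix; in particular, the equicorrelated optimum is attained. If $K\ge 2L/\mu^2$, where $\mu$ is the weakest signal, then in the worst case correlation brings no first-order saving, however large the separation. In between, the sample size solves an explicit equation. The results extend to FDR/FNR.

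\medskip\noindent\textbf{Keywords.} \emph{Sequential multiple testing, Unknown correlation, Minimax optimality, High dimensions, E-values.}
\end{abstract}

\section{Introduction}

In sequential multiple testing, several data streams are observed until those carrying a signal can be named with prescribed confidence. Song and Fellouris \cite{SF} found first-order optimal procedures for independent streams, and He and Bartroff \cite{HB} carried these over to other error rates. Dey and Bhandari \cite{DB} treated Gaussian streams with common correlation $\rho$ and a known number of signals of strength $\mu$. Their main result (Theorem 3 there) is that a gap rule attains the optimal expected sample size
\[
(1+o(1))\,\frac{1-\rho}{\mu^2}\,L,\qquad L=|\log(\alpha\wedge\beta)|.
\]
Thus correlation shortens the experiment. They ask what happens under general dependence. Their conclusion rests on two assumptions.
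\begin{enumerate}
\item \emph{The form of the dependence is known.} Without it, one must learn from the same data which combinations of streams cancel the noise. The procedures in \cite{DeBaron,BS} are valid under any dependence, but use only marginal statistics. Chaudhuri and Fellouris \cite{CF} developed a first-order theory for dependent streams. Degenne and Serr\'e \cite{DS} characterize the first-order optimum in a general fixed model by a variational formula. Unknown covariances are exploited for best arm identification in \cite{SBV}, and for testing a global null in \cite{AMZ}.
\item \emph{The number of streams is fixed.} This is also the case in \cite{CF,DS}, and in the second-order theory of Liu and Song \cite{LS} for independent streams. The sample size is then eventually much larger than the dimension. In genomics or imaging the opposite is usual, and the correlation matrix cannot be estimated accurately.
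\end{enumerate}

We remove both assumptions. To our knowledge, the optimal constant was not known for an unknown correlation matrix whose dimension is comparable with the sample size. Table \ref{tab:results} relates our results to earlier ones.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Setting & Earlier work ($K$ fixed) & This paper\\
\midrule
Arbitrary unknown correlation & variational formula \cite{DS} & Theorems \ref{thm:main}, \ref{thm:free}: $\log K=o(L)$\\
Equicorrelation, $m$ signals & \cite[Theorem 3]{DB} & Theorem \ref{thm:equi}: $K=o(L)$, form not assumed\\
General error rates & \cite{HB}, \cite[Theorems 5, 6]{DB} & Theorem \ref{thm:mte}: unknown correlation\\
\bottomrule
\end{tabular}
\caption{First-order optimality results.}\label{tab:results}
\end{table}

Our \textbf{main contributions} are these.
\begin{enumerate}
\item We show that the minimax expected sample size is asymptotic to the root $N$ of $N\,J((1-K/N)_+,s)=L$. Here $J$ is the elementary function \eqref{J}, $s=\mu^2/\delta^2$, and $\delta$ is the Mahalanobis separation between signal configurations. One procedure attains $N$ for every $\delta$. The number of signals may be known, bounded or unrestricted.
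\item For $K=o(L)$, we attain the sample size of \cite{DB} with a procedure that is also valid, and at least as fast to first order, under every other correlation matrix with the same separation.
\item We locate the dimension at which the worst-case benefit of correlation vanishes. It is $K=2L/\mu^2$, whatever the value of $\delta$.
\end{enumerate}

Section \ref{sec:prelim} sets up the problem. Section \ref{sec:two} solves an auxiliary problem with two hypotheses, and Section \ref{sec:main} derives the main results from it. Sections \ref{sec:mte} and \ref{sec:free} treat other error rates and a completely unrestricted correlation matrix. Section \ref{sec:num} gives numerical values, and Section \ref{sec:end} discusses limitations.

We write $M_K(\rho)$ for the equicorrelation matrix, $0\le\rho<1$. The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$, and $\|v\|_\Sigma^2=v'\Sigma^{-1}v$. As in \cite{DB}, hypothesis testing problems (HTPs) are numbered.

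\section{Preliminaries}\label{sec:prelim}

\subsection{The Testing Problem}

Let $X_j=(X_{1j},\dots,X_{Kj})'$, $j\ge1$, be i.i.d.\ Gaussian vectors, $K\ge2$. Their covariance $\Sigma$ is an unknown positive definite matrix with unit diagonal. For each $i\in[K]=\{1,\dots,K\}$ we test
\[
\textbf{HTP 1.}\qquad H_{0i}:\ \E X_{ij}=0\qquad\text{vs}\qquad H_{1i}:\ \E X_{ij}=\mu_i .
\]
The $\mu_i$ are known, and $\mu=\min_i\mu_i>0$. If $A$ is the set of signals, the mean vector is $\theta_A=(\mu_i1\{i\in A\})_i$ and the law of the data is $\Prob_{A,\Sigma}$. The set $A$ lies in a known class $\cP$. Examples are all subsets of $[K]$, $\cP_m=\{A:|A|=m\}$ with $0<m<K$, and $\cP_{\ell,u}=\{A:\ell<|A|<u\}$ with $0<\ell<u<K$.

A procedure $(T,D)$ consists of a stopping time $T$ and the set $D$ of streams declared to be signals at time $T$. Randomization is allowed. Its familywise error rates are
\[
FWER_I=\Prob_{A,\Sigma}(D\setminus A\ne\emptyset),\qquad FWER_{II}=\Prob_{A,\Sigma}(A\setminus D\ne\emptyset).
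\]

The Kullback--Leibler divergence per observation between $\Prob_{A,\Sigma}$ and $\Prob_{B,\Sigma}$ is $\|\theta_A-\theta_B\|_\Sigma^2/2$. We therefore grade the configurations by their separation:
\[
\Theta(\delta)=\big\{(A,\Sigma):\ A\in\cP,\ \|\theta_A-\theta_B\|_\Sigma\ge\delta\ \text{ for all }B\in\cP\setminus\{A\}\big\}.
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{CS}
\|v\|_\Sigma^2\ge (c'v)^2/(c'\Sigma c)\qquad(c\ne0).
\end{equation}
Taking a coordinate vector for $c$ shows that $\Theta(\mu)$ contains every pair $(A,\Sigma)$ with $A\in\cP$.

\subsection{Asymptotic Optimality under Unknown Correlation}

For $\delta_0\ge\mu$, let $\Delta_{\alpha,\beta}(\delta_0)$ be the class of procedures with $FWER_I\le\alpha$ and $FWER_{II}\le\beta$ throughout $\Theta(\delta_0)$. The number $\delta_0$ is all that the statistician assumes about $\Sigma$. The choice $\delta_0=\mu$ assumes nothing.

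\begin{definition}
A procedure $(T^*,D^*)\in\Delta_{\alpha,\beta}(\delta_0)$ is \emph{asymptotically optimal at separation} $\delta\ge\delta_0$ if, as $\alpha,\beta\to0$,
\[
\sup_{\Theta(\delta)}\E_{A,\Sigma}T^*\ \sim\ \inf_{(T,D)\in\Delta_{\alpha,\beta}(\delta_0)}\ \sup_{\Theta(\delta)}\E_{A,\Sigma}T .
\]
\end{definition}

In these limits $\mu\le\delta_0\le\delta$ are fixed, with $\delta>\mu$, and $\alpha,\beta$ vanish at arbitrary rates. The number $K$, the class $\cP$ and the $\mu_i$ may vary with $(\alpha,\beta)$, subject to $\log K=o(L)$. The lower bound uses the following condition.
\begin{quote}
(S) $K\ge5$, and $\cP$ contains two sets that differ by the exchange of two streams $i,j$ with $\mu_i=\mu_j=\mu$.
\end{quote}
When $K\ge5$ and the smallest $\mu_i$ occurs at least twice, (S) holds for each of the three classes above (if nonempty).

Besides normal and chi-square tail bounds, we use two standard facts.
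\begin{itemize}
\item[(G1)] If $Z\sim N(0,\Sigma/n)$ and $\Prob(Z\in C)\ge1/2$, then $\Prob(Z\notin C+\{x:\|x\|_\Sigma\le r\})\le e^{-nr^2/2}$ \cite{Borell}.
\item[(G2)] With probability at least $1-2e^{-x^2/2}$, all singular values of an $n\times q$ standard Gaussian matrix, $q\le n$, are within $\sqrt q+x$ of $\sqrt n$ \cite[Theorem II.13]{DaSz}.
\end{itemize}

\section{Error Exponent of a Two-Hypothesis Problem with Covariates}\label{sec:two}

Put $s_0=\mu^2/\delta_0^2$, $\tau_0=1/s_0-1\ge0$ and $t=1+\mu^2$. Let $(Y_j,W_j)\in\mathbb R\times\mathbb R^p$, $p\ge1$, be i.i.d.\ nondegenerate Gaussian vectors with
\[
\E W_j=0,\qquad \Var Y_j=1,\qquad \sigma^2:=\Var(Y_j\mid W_j)\le s_0 .
\]
The covariance is otherwise unknown. Consider
\[
\textbf{HTP 2.}\qquad H_0:\ \E Y_j=0\qquad\text{vs}\qquad H_1:\ \E Y_j=\mu .
\]
Collect $n$ observations in a vector $Y\in\mathbb R^n$ and an $n\times p$ matrix $W$ with column space $\cW$. For $\theta\in\{0,\mu\}$ let
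\[
S_\theta=|Y-\theta\one|^2,\qquad Q_\theta=\operatorname{dist}^2(Y-\theta\one,\cW),\qquad R_\theta=Q_\theta/S_\theta .
\]
Write $h_n=1-p/n$ and $\psi_h(y)=h\log y+(1-h)\log(1-y)$.

\subsection{The exponent}

Let $h\in[0,1]$ and $s\in(0,s_0]$ with $s<1$, and put $\bar w=(s+\mu^2)/t\in(s,1)$. Define
\begin{equation}\label{J}
\begin{gathered}
J(h,s)=\frac{\mu^2}{2}+\frac12\max_{0<w\le\bar w}\Phi(w),\\
\Phi(w)=h\log\frac ws+(1-h)\log\frac{1-hw}{1-hs}+\tau_0\,\frac{ht(\bar w-w)}{1-hw}.
\end{gathered}
\end{equation}
For $h>0$ the first two terms of $\Phi$ equal $\psi_h(hw)-\psi_h(hs)$. We shall see that $J(h,s)$ is the evidence available per observation when $\sigma^2=s$ and $h_n\to h$.

The function $(1-w)(1-hw)/w$ decreases strictly from $\infty$ to $0$ on $(0,1]$. Let $w_0$ be the point at which it equals $\tau_0t(1-h\bar w)$; this is a root of a quadratic. Set
\begin{equation}\label{star}
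w_*=w_0\wedge\bar w,\qquad \tau_*=\frac{(1-w_*)(1-hw_*)}{w_*\,t\,(1-h\bar w)} .
\end{equation}
Then $w_*$ is continuous in $(h,s)$, and
\begin{equation}\label{slack}
\tau_*\ge\tau_0,\qquad(\tau_*-\tau_0)(\bar w-w_*)=0 .
\end{equation}

\begin{lemma}\label{lem:J}
The maximum in \eqref{J} is attained at $w_*$. The function $J$ is continuous, strictly increasing in $h$ and nonincreasing in $s$. Moreover $J(0,s)=\mu^2/2$, and $J(1,s_0)=\delta_0^2/2$ if $s_0<1$.
\end{lemma}

\begin{proof}
The first claim, and with it continuity, follows from
\[
\Phi'(w)=\frac{h}{(1-hw)^2}\Big[\frac{(1-w)(1-hw)}{w}-\tau_0t(1-h\bar w)\Big].
\]
The logarithmic part of $\Phi$ is $\int_s^w\frac{h(1-z)}{z(1-hz)}\,dz$. By \eqref{star} and \eqref{slack}, the partial derivative in $h$ at $w=w_*$ is therefore
\[
\partial_h\Phi=\int_s^{w_*}\frac{(1-z)\,dz}{z(1-hz)^2}+\frac{1-w_*}{w_*}\int_{w_*}^{\bar w}\frac{dz}{(1-hz)^2}\ \ge\ \int_s^{\bar w}\frac{(1-z)\,dz}{z(1-hz)^2}>0 .
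\]
So the continuous function $J(\cdot,s)$ has positive lower right derivative and is strictly increasing.

Next vary $s$ with $\bar w-w$ held fixed, starting from $w=w_*$. By \eqref{slack}, the derivative of $\Phi$ along this path is
\[
\partial_s\Phi+\frac{\Phi'(w_*)}t=h\Big[\frac{\tau_*}{1-hw_*}-\frac{1-s}{s(1-hs)}\Big].
\]
If $w_*\le s$, this is nonpositive because $\tau_*=\tau_0\le(1-s)/s$. If $w_*>s$, it is nonpositive by \eqref{star} and $t(1-h\bar w)\ge1-hs$. Hence $J$ has nonnegative lower derivative in the direction of decreasing $s$, which gives the second monotonicity.

Finally, $\Phi\equiv0$ for $h=0$. For $h=1$ and $s=s_0$ we have $w_*=s_0$ and $\Phi(w_*)=\tau_0\mu^2$.
\end{proof}

\subsection{Two test statistics}

Let $\lambda_n=(S_0-S_\mu)/2$ be the log-likelihood ratio based on $Y$ alone. For $n>p$ define
\begin{equation}\label{Lambda}
\Lambda_n=\lambda_n+\log\frac{2R_\mu(1-R_\mu)}{n-p}+\frac n2\sup_{0<y\le R_0}\Big\{\psi_{h_n}(y)-\psi_{h_n}(R_\mu)+\tau_0\,\frac{Q_0-yS_0}{n(1-y)}\Big\},
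\end{equation}
and let $\Lambda_n=-\infty$ for $n\le p$. The construction combines reduction by invariance (see \cite{POLHG}) with division by the largest null likelihood, as in universal inference \cite{WRB}. The series in the next proof belongs to Fisher's theory of the multiple correlation coefficient \cite{Fisher}.

\begin{lemma}\label{lem:e}
Under every law in $H_0$, $\E e^{\lambda_n}=1$ and $\E e^{\Lambda_n}\le1$.
\end{lemma}

\begin{proof}
Only the second claim, for $n>p$, needs proof. Put $\tau=1/\sigma^2-1\ge\tau_0$, $a=(n-p)/2$ and $b=p/2$. Given $Y_j$, the vector $W_j$ is $N(cY_j,\Psi)$ for some $c,\Psi$ with $c'\Psi^{-1}c=\tau$. An invertible linear change of the covariates leaves $\cW$ unchanged. So we may take $\Psi=I$ and $c=(\sqrt\tau,0,\dots,0)'$.

Let $\Prob^\circ_\theta$ be the law under which $Y\sim N(\theta\one,I)$ and $W$ is an independent standard Gaussian matrix. The true law has density $\exp(\sqrt\tau\,Y'V-\tau S_0/2)$ with respect to $\Prob^\circ_0$, where $V$ is the first column of $W$. Under $\Prob^\circ_0$ and given $(Y,\cW)$, the vector $V$ is a $\chi_n$ variable times an independent uniform unit vector in $\cW$. Thus $Y'V$ is conditionally symmetric, with moment of order $2k$ equal to
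\[
(S_0-Q_0)^k\,2^k\,(a+b)_k\,(1/2)_k/(b)_k ,
\]
where $(\cdot)_k$ is the rising factorial. Since $(2k)!=4^kk!\,(1/2)_k$, the density of $(Y,\cW)$ with respect to its law under $\Prob^\circ_0$ is
\[
g=e^{-\tau S_0/2}\sum_{k\ge0}\frac{\Be(a,b)}{\Be(a,b+k)}\,\frac{(\tau(S_0-Q_0)/2)^k}{k!},
\]
where $\Be$ is the beta function. Restricting the beta integral to $(0,y)$ gives $\Be(a,b+k)\ge y^a(1-y)^{b+k}/a$. Hence
\[
g\le a\Be(a,b)\,y^{-a}(1-y)^{-b}\exp\Big(-\tau\,\frac{Q_0-yS_0}{2(1-y)}\Big),\qquad 0<y<1 .
\]
For $y\le R_0$ we may replace $\tau$ by $\tau_0$ on the right. It follows that $g\,e^{\Lambda_n}\le e^{\lambda_n}/f(R_\mu)$, where $f$ is the Beta$(a,b)$ density. Now $e^{\lambda_n}=d\Prob^\circ_\mu/d\Prob^\circ_0$, and $R_\mu$ has density $f$ under $\Prob^\circ_\mu$. Therefore $\E e^{\Lambda_n}\le\E^\circ_\mu[1/f(R_\mu)]=1$.
\end{proof}

\subsection{Least favourable mixtures}

We must also bound tests that are not invariant. The Hunt--Stein theorem does not apply, because the general linear group is not amenable for $p\ge2$. Instead we put priors on rank-one perturbations of the precision matrix, an idea of Kiefer and Schwartz \cite{KS}. Our priors sit on spheres, so that the variance constraints hold exactly.

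\begin{lemma}\label{lem:lf}
Fix $s\in(0,s_0]$ with $s<1$, and let $n\to\infty$. Suppose that either $h_n\to h\in(0,1)$, or $p=1$ and $h=1$. There are compactly supported priors on the laws in $H_0$, and on the laws in $H_1$ with $\sigma^2=s$, whose mixture densities $m_0,m_1$ for $n$ observations satisfy
\[
\log(m_1/m_0)\le nJ(h,s)+o_P(n)\qquad\text{under }m_1 .
\]
\end{lemma}

\begin{proof}
For $\tau\ge0$ and $0<y<1$ put $b=\tau/(1-y)$ and $r^2=(1-y)/y$. For $\zeta\in\mathbb R^p$ with $|\zeta|=r$, give $(Y_j,W_j)$ the mean $(\theta,0)$ and the precision matrix
\[
\begin{pmatrix}1+\tau&\sqrt b\,\zeta'\\ \sqrt b\,\zeta&I+\zeta\zeta'\end{pmatrix}.
\]
The Schur complement of the lower block is $1+\tau-br^2/(1+r^2)=1$. So the matrix is positive definite with determinant $1/y$, and $\Var Y_j=1$ and $\sigma^2=1/(1+\tau)$. We choose
\[
(\theta,\tau,y)=\big(\mu,\ (1-s)/s,\ hs\big)\ \text{ for }H_1,\qquad(\theta,\tau,y)=(0,\ \tau_*,\ hw_*)\ \text{ for }H_0 .
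\]
The second choice is allowed by \eqref{slack}.

Under the first choice, given $\zeta$, we have $Y=W\gamma+z$ with $z=\sqrt s\,\xi+\mu\one$. Here $\xi$ is standard Gaussian and independent of $W$, and $\gamma=-s\sqrt b\,\zeta$ has $|\gamma|^2=(1-s)/h$. The rows of $W$ have precision matrix $\Omega=I+(1-sb)\zeta\zeta'$, where $0<sb\le1$.

\emph{The case $p=1$, $h=1$.} Take the point prior $\zeta=r$ under each hypothesis. Under $H_1$, $\Omega=1$ and $\gamma=-\sqrt{1-s}$. The null parameters satisfy $r^2=b(1-s)$ by \eqref{star}. The null quadratic form of one observation is thus
\[
(1-bw_*)Y_j^2+W_j^2+(\sqrt b\,Y_j+rW_j)^2=(1-bw_*)Y_j^2+W_j^2+bz_j^2 ,
\]
whose mean under $H_1$ is $1+t+bt(\bar w-w_*)$. Twice the Kullback--Leibler divergence is therefore $\mu^2+\log(w_*/s)+bt(\bar w-w_*)$. This equals $2J(1,s)$ by \eqref{slack}, and the law of large numbers applies.

\emph{The case $0<h<1$.} Take $\zeta$ uniform on its sphere under each hypothesis. Let $\hat\gamma_\theta=(W'W)^{-1}W'(Y-\theta\one)$. Completing the square in $\zeta$ shows that each mixture density has the form
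\begin{equation}\label{mix}
c(W)\,y^{-n/2}\exp\Big(-\frac{S_\theta+b(Q_\theta-yS_\theta)}2\Big)\ \underset{|\zeta|=r}{\operatorname{average}}\ \varphi(\zeta).
\end{equation}
Here $\varphi$ is the $N(-\sqrt b\,\hat\gamma_\theta,(W'W)^{-1})$ density, and $c(W)$ is common to the two hypotheses.

We record some limits in probability under $m_1$. The eigenvalues of $\Omega$ lie in $[1,1/(hs)]$, and all but one equal $1$. By (G2), the spectrum of $W'W/n$ lies in a fixed compact subset of $(0,\infty)$ with probability tending to one. The $i$th diagonal entry of $(W'W)^{-1}$ is distributed as $\Omega_{ii}/\chi^2_{n-p+1}$. The triangle inequality in $L^1$ then gives $\operatorname{tr}(W'W)^{-1}\to(1-h)/h$.

The law of $W$ is invariant under rotations of $\mathbb R^n$. For the joint law of $\hat\gamma_0$ and $Q_0$, we may therefore replace $z$ by $|z|\xi^\circ/|\xi^\circ|$, with $\xi^\circ$ an independent standard Gaussian vector. We have $|z|^2/|\xi^\circ|^2\to s+\mu^2$. Given $W$, the vector $(W'W)^{-1}W'\xi^\circ$ is $N(0,(W'W)^{-1})$, with covariance of norm $O_P(1/n)$. Its squared length tends to $(1-h)/h$, and its inner product with $\gamma$ tends to $0$. Hence
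\[
|\hat\gamma_0|^2\to\frac{1-s}h+(s+\mu^2)\frac{1-h}h=\frac{t(1-h\bar w)}h .
\]
In the same way $|\hat\gamma_\mu|$ has a finite limit. Also
\begin{equation}\label{limits}
(S_\mu,\ S_0,\ Q_\mu,\ Q_0)/n\to(1,\ t,\ hs,\ ht\bar w).
\end{equation}

With probability tending to one, $\log\varphi$ is therefore $O(n)$-Lipschitz on $\{|\zeta|\le2r\}$, for both choices of parameters. Fix $\eta\in(0,1)$, and let $\pi$ be the mass that $\varphi$ gives to the shell $(1-\eta)r\le|\zeta|\le(1+\eta)r$. The averages of $\varphi$ over the sphere and over the shell agree within a factor $e^{O(\eta n)}$. The volume of the shell is $r^p$ times a constant depending only on $p$ and $\eta$. Up to a term common to both hypotheses, the logarithm of \eqref{mix} is thus
\begin{equation}\label{logmix}
-\tfrac n2\psi_{h_n}(y)-\tfrac12\big[S_\theta+b(Q_\theta-yS_\theta)\big]+\log\pi+O(\eta n).
\end{equation}

For $H_1$ we use $\pi\le1$. For $H_0$, the squared length of a vector with density $\varphi$ has variance $O_P(1/n)$. By \eqref{star}, its mean satisfies
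\[
b|\hat\gamma_0|^2+\operatorname{tr}(W'W)^{-1}\ \to\ \frac{1-w_*}{hw_*}+\frac{1-h}h=\frac{1-hw_*}{hw_*}=r^2 .
\]
So $\pi\to1$ for $H_0$. From \eqref{limits} and \eqref{logmix},
\[
\frac2n\log\frac{m_1}{m_0}\le\mu^2+\psi_h(hw_*)-\psi_h(hs)+\tau_*\frac{ht(\bar w-w_*)}{1-hw_*}+O(\eta)+o_P(1).
\]
By \eqref{slack}, the main term is $2J(h,s)$. The constant in $O(\eta)$ does not depend on $\eta$, so the lemma follows.
\end{proof}

\section{Main Results for FWER Control}\label{sec:main}

Put $s=\mu^2/\delta^2$. By Lemma \ref{lem:J}, the equation
\begin{equation}\label{N}
N\,J\big((1-K/N)_+,\,s\big)=L
\end{equation}
has a unique positive root $N$, and $L/J(1,s)\le N\le2L/\mu^2$. We construct a procedure, bound its expected sample size by $(1+o(1))N$, and prove a matching lower bound. Theorem \ref{thm:main} collects these results.

It suffices to prove the asymptotic bounds along subsequences on which
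\begin{equation}\label{subseq}
K/L\to\kappa\in[0,\infty],\qquad N/L\to\nu .
\end{equation}
With $h_0=(1-\kappa/\nu)_+$, we then have $\nu J(h_0,s)=1$.

\subsection{A regression representation of pairwise comparisons}

If the $\mu_i$ are all equal, let $p=K-1$. Otherwise append one simulated, independent $N(0,1)$ stream that never carries a signal, and let $p=K$. Extend $X_j$, $\theta_A$ and $\Sigma$ accordingly. In both cases the data lie in $\mathbb R^{p+1}$, and separations are unchanged.

For $A\ne B$ let $v=\theta_A-\theta_B$, and let $i$ be the first index with $v_i\ne0$. With $e_k$ denoting coordinate vectors, put
\[
a=(\mu/v_i)\,e_i+\sqrt{1-\mu^2/v_i^2}\ e_{K+1};
\]
the second term is absent when the means are equal. Then $a'v=\mu$ and $a'\Sigma a=1$. At most $2K$ different vectors $a$ occur. Let $M$ be a $p\times(p+1)$ matrix whose rows span $v^\perp$, and set
\[
Y_j=a'(X_j-\theta_B),\qquad W_j=M(X_j-\theta_B).
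\]
This pair has mean $(0,0)$ under $\Prob_{B,\Sigma}$ and $(\mu,0)$ under $\Prob_{A,\Sigma}$, as in HTP 2. The invertible map $x\mapsto(a'x,Mx)$ sends $v$ to $\mu e_1$. Inverting the covariance and Gram matrices therefore gives
\begin{equation}\label{sigma}
\sigma^2=\frac{\mu^2}{\|v\|_\Sigma^2},\qquad Q_\mu=\frac{\mu^2}{v'G_A^{-1}v}\quad(n>p),\qquad G_A=\sum_{j\le n}(X_j-\theta_A)(X_j-\theta_A)'.
\end{equation}
We write $\lambda_n(A,B)$ and $\Lambda_n(A,B)$ for the resulting statistics. If $\bar X_n$ is the sample mean, then
\begin{equation}\label{lambda}
\lambda_n(A,B)=n\mu^2/2+n\mu\,a'(\bar X_n-\theta_A).
\end{equation}

A union bound over $\cP$ could add as much as $K\log2$ to the threshold, which would change the leading term. The next lemma avoids this: whatever $\Sigma$ is, few configurations lie near a given one. Its proof is the volume argument of Pajor and Talagrand for the dual Sudakov inequality \cite[Section 3.3]{LT}. Let
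\[
n_0=128\mu^{-2}\log(2p+2),\qquad C=(-\mu/8,\mu/8)^{p+1}.
\]
For $n\ge n_0$, the law $N(0,\Sigma/n)$ gives $C$ mass at least $1-(p+1)e^{-n\mu^2/128}\ge1/2$.

\begin{lemma}\label{lem:count}
Let $\mathcal N(B,r)$ be the family of sets $A\in\cP$ such that $|\theta_A-\theta_B-x|_\infty\le3\mu/8$ for some $x$ with $\|x\|_\Sigma\le r$. Then $|\mathcal N(B,r)|\le2e^{n_0r^2/2}$.
\end{lemma}

\begin{proof}
Choose such a point $x_A$ for each $A$. These points are at least $\mu/4$ apart in the maximum norm, so the cubes $x_A+C$ are disjoint. For $Z\sim N(0,\Sigma/n_0)$, the symmetry of $C$ gives
\[
\Prob(Z\in x_A+C)=e^{-n_0\|x_A\|_\Sigma^2/2}\,\E\big[\cosh(n_0x_A'\Sigma^{-1}Z);\,Z\in C\big]\ge\tfrac12e^{-n_0r^2/2}.
\]
These probabilities add up to at most one.
\end{proof}

\subsection{Proposed procedure and its error rates}

Let $L_n=L+\log(5n(n+1))$ and $c_n=(1+n_0/n)L_n$. Define $T^*$ as the first integer $n\ge n_0$ at which some $A\in\cP$ satisfies
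\begin{equation}\label{rule}
|\bar X_n-\theta_A|_\infty\le\mu/4\qquad\text{and}\qquad\min_{B\in\cP\setminus\{A\}}\max\{\lambda_n(A,B),\Lambda_n(A,B)\}\ge c_n .
\end{equation}
At most one set satisfies the first condition, and we let $D^*$ be that set. The procedure uses neither $\Sigma$ nor $\delta$.

Suppose that $n\ge n_0$ and $n\mu^2/4\ge c_n$. By \eqref{lambda}, the true set $A$ satisfies \eqref{rule} unless some coordinate of $\bar X_n-\theta_A$, or some $a'(\bar X_n-\theta_A)$, exceeds $\mu/4$ in absolute value. For such $n$,
\begin{equation}\label{tail}
\Prob_{A,\Sigma}(T^*>n)\le4Ke^{-n\mu^2/32}.
\end{equation}
In particular, $T^*$ is almost surely finite.

Now let the truth be $(B,\Sigma)\in\Theta(\delta_0)$. Fix $n\ge n_0$ and put $r^2=2L_n/n$. By (G1), $\bar X_n-\theta_B$ lies in $C+\{x:\|x\|_\Sigma\le r\}$ outside an event of probability at most $e^{-L_n}$. When it does, any $A$ satisfying \eqref{rule} belongs to the nonrandom family $\mathcal N(B,r)$.

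For each $A\in\cP\setminus\{B\}$, \eqref{sigma} gives $\sigma^2\le s_0$. By Lemma \ref{lem:e} and Markov's inequality, $A$ satisfies \eqref{rule} with probability at most $2e^{-c_n}$. Lemma \ref{lem:count} now yields
\begin{equation}\label{valid}
\Prob_{B,\Sigma}(D^*\ne B)\le\sum_{n\ge n_0}\big(e^{-L_n}+4e^{n_0L_n/n-c_n}\big)\le\sum_{n\ge1}\frac{e^{-L}}{n(n+1)}=\alpha\wedge\beta .
\end{equation}

\subsection{Expected sample size of the proposed procedure}

Consider any sequence of true configurations $(A,\Sigma)\in\Theta(\delta)$, and assume \eqref{subseq}. Fix $\varepsilon>0$ and let $n=\lceil(1+\varepsilon)N\rceil$. Since $\log K=o(L)$, we have $n_0=o(n)$ and $c_n\sim L$. For large $L$, \eqref{tail} applies at all times from $n_1=\lceil16L/\mu^2\rceil$ on. So
\begin{equation}\label{ET}
\E_{A,\Sigma}T^*\le n+n_1\Prob_{A,\Sigma}(T^*>n)+O(Ke^{-L/2}).
\end{equation}
We show that $A$ satisfies \eqref{rule} at time $n$ with probability tending to one.

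For the first condition this follows from a union bound. A union bound over the vectors $a$ also gives, uniformly in $B$,
\begin{equation}\label{unif}
S_\mu/n\to1,\qquad S_0/n\to t,\qquad\lambda_n(A,B)/n\to\mu^2/2
\end{equation}
in probability. If $h_0=0$, then $n\mu^2/2\sim(1+\varepsilon)L$, and the second condition follows.

Suppose that $h_0>0$. Then $h_n\to h=1-\kappa/((1+\varepsilon)\nu)\ge h_0$, so $\lim nJ(h,s)/L\ge1+\varepsilon$. It is enough to prove
\begin{equation}\label{growth}
\min_{B\in\cP\setminus\{A\}}\Lambda_n(A,B)\ge nJ(h,s)-o_P(n).
\end{equation}
Each competitor $B$ has $\sigma^2\le s$ by \eqref{sigma}. Put $y_0=h\mu^2/(2t)$, and fix $0<\eta<\min(s,1/12)$ so small that
\[
\psi_h(y_0)+h\log\frac1{6\eta}>2J(h,s).
\]

\emph{Competitors with $\sigma^2\ge\eta$.} These belong to $\mathcal N(A,\mu/\sqrt\eta)$, so there are $e^{o(n)}$ of them. For each, $Y=W\gamma+z$ for some vector $\gamma$, where $z\sim N(\mu\one,\sigma^2I)$ is independent of the uniformly distributed subspace $\cW$. Thus $Q_\mu/\sigma^2\sim\chi^2_{n-p}$ and $Q_0/|z|^2\sim\mathrm{Beta}((n-p)/2,p/2)$. By normal and chi-square tail bounds,
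\[
|Q_\mu/n-h\sigma^2|+|Q_0/n-h(\sigma^2+\mu^2)|
\]
exceeds any fixed positive number with probability exponentially small in $n$, uniformly in $B$. Its maximum over these competitors therefore tends to zero in probability.

In \eqref{Lambda} choose $y=R_0\wedge hw_*(h,\sigma^2)$. By \eqref{unif} and $w_*\le\bar w$, we have $y-hw_*(h,\sigma^2)\to0$ and $R_\mu-h\sigma^2\to0$ uniformly. For $\sigma^2\in[\eta,s]$, both $hw_*(h,\sigma^2)$ and $h\sigma^2$ stay in a compact subset of $(0,1)$. Hence, uniformly,
\[
\Lambda_n(A,B)/n\ge J(h,\sigma^2)-o_P(1)\ge J(h,s)-o_P(1).
\]

\emph{Competitors with $\sigma^2<\eta$.} These need no further union bound. Let $E$ be the $n\times(p+1)$ matrix with rows $(X_j-\theta_A)'$. By (G2), $G_A=E'E\preceq5n\Sigma$ with probability tending to one. Then \eqref{sigma} gives $Q_\mu\le5n\eta$ for all such $B$.

Both $\cW$ and $Y-\mu\one$ lie in the column space of $E$, which is uniformly distributed. So, for all $B$ at once,
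\[
Q_0\ge\mu^2\operatorname{dist}^2(\one,\operatorname{col}E)=n(h\mu^2+o_P(1)).
\]
With probability tending to one, we thus have $R_\mu\le6\eta$, $R_0\ge y_0$ and $\lambda_n\ge0$ for all such $B$. Take $y=y_0$ in \eqref{Lambda}, and drop $\lambda_n$ and the nonnegative term containing $\tau_0$. For large $n$,
\begin{align*}
\Lambda_n(A,B)&\ge\log\frac2{n-p}+\frac n2\psi_{h_n}(y_0)+\Big(\frac{n-p}2-1\Big)\log\frac1{R_\mu}+\Big(1-\frac p2\Big)\log(1-R_\mu)\\
&\ge\frac n2\Big[\psi_h(y_0)+h\log\frac1{6\eta}\Big]-o(n)\ \ge\ nJ(h,s).
\end{align*}

This proves \eqref{growth}. Since $\varepsilon$ and the sequence $(A,\Sigma)$ were arbitrary, \eqref{ET} gives
\begin{equation}\label{upper}
\sup_{\Theta(\delta)}\E_{A,\Sigma}T^*\le(1+o(1))N .
\end{equation}

\subsection{A lower bound for all procedures}

Assume (S) and \eqref{subseq}; no simulated stream is used here. Relabel the streams so that $\mu_1=\mu_2=\mu$ and $\theta_A-\theta_B=\mu(e_1-e_2)$ for some $A,B\in\cP$. Fix $\varepsilon\in(0,1)$ and let $n=\lfloor(1-\varepsilon)N\rfloor$.

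If $h_0=1$, take the priors of Lemma \ref{lem:lf} with one covariate. Otherwise choose $h\in(h_0,1)$ with $(1-\varepsilon)\nu J(h,s)<1$, and take the priors with $\lfloor(1-h)n\rfloor$ covariates. This number is eventually at most $K-4$, because $(1-h)(1-\varepsilon)\nu<\kappa$. In both cases, add independent standard normal covariates to bring the total to $K-4$. This changes neither $\sigma^2$ nor $m_1/m_0$. So, for some fixed $\varepsilon'>0$,
\begin{equation}\label{LR}
m_1/m_0\le e^{(1-\varepsilon')L}\quad\text{with $m_1$-probability tending to one.}
\end{equation}

We now embed these priors in HTP 1, holding $\alpha,\beta,K,n$ fixed. Choose an angle $\vartheta$ such that
\[
v_3\cos\vartheta+v_4\sin\vartheta\ne v_5\quad\text{whenever } v_i\in\{0,\pm\mu_i\}\text{ and }(v_3,v_4)\ne(0,0).
\]
Only finitely many angles are excluded. Let $(U,V_1,\dots,V_{K-4})$ be a centred Gaussian vector whose covariance lies in the support of either prior. Let $\xi_2,\xi_3,\xi_4$ be further independent standard normal variables. For small $\eta>0$, put
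\begin{gather*}
Z_1=U,\qquad Z_2=-\sqrt{1-\eta^2}\,U+\eta\xi_2,\qquad Z_3=\xi_3,\qquad Z_4=\xi_4,\\
Z_{4+k}=\sqrt{1-\eta^2\Var V_k}\,(\xi_3\cos\vartheta+\xi_4\sin\vartheta)+\eta V_k\qquad(1\le k\le K-4).
\end{gather*}
The covariance $\Sigma_\eta$ of $Z$ is a positive definite correlation matrix. It has two further properties.

\emph{It has the required separation.} Let $f_0(x)=x_1+x_2$ and $f_k(x)=x_{4+k}-x_3\cos\vartheta-x_4\sin\vartheta$ for $k\ge1$. Each $f_k(Z)$, $k\ge0$, has variance $O(\eta^2)$, uniformly on the compact supports. Consider any of the finitely many $v\ne0$ with $v_i\in\{0,\pm\mu_i\}$. If some $f_k(v)\ne0$, then $\|v\|_{\Sigma_\eta}\to\infty$ uniformly as $\eta\to0$, by \eqref{CS}. Otherwise, the choice of $\vartheta$ forces $v=\pm\mu(e_1-e_2)$. In that case apply \eqref{CS} with $c'Z$ equal to the residual of $Z_1$ regressed on $Z_3,\dots,Z_K$. The residual has variance $\sigma^2$, so $\|v\|_{\Sigma_\eta}\ge\mu/\sigma$. For small $\eta$, we conclude that $(A,\Sigma_\eta)\in\Theta(\delta)$ under the prior for $H_1$, and $(B,\Sigma_\eta)\in\Theta(\delta_0)$ under the prior for $H_0$.

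\emph{It adds no information in the limit.} Apply to each observation the invertible map
\[
x\mapsto\Big(x_1,\ \big(f_k(x-\theta_A)/\eta\big)_{k\ge1},\ f_0(x-\theta_A)/\eta,\ (x-\theta_A)_3,\ (x-\theta_A)_4\Big),
\]
which does not involve the unknown covariance. As $\eta\to0$, the image converges in law to $(\theta+U,V,\xi_2,\xi_3,\xi_4)$, where $\theta=\mu$ under $A$ and $\theta=0$ under $B$. These laws are nondegenerate Gaussian, so they converge in total variation. By dominated convergence, so do the two mixtures for $n$ observations. Their limits are $m_1$ and $m_0$, each multiplied by the same law of the $\xi$'s. Fix $\eta$ so small that both total variation distances are at most $e^{-L}$.

Let $\bar\Prob_A$ and $\bar\Prob_B$ be the resulting mixtures in HTP 1. Take any $(T,D)\in\Delta_{\alpha,\beta}(\delta_0)$, and let $F=\{T\le n,\ D=A\}$. Under $B$, the decision $A$ is an error of both types. So $\bar\Prob_B(F)\le e^{-L}$, and a change of measure using \eqref{LR} gives
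\[
\bar\Prob_A(F)\le e^{-L}+e^{(1-\varepsilon')L}\cdot2e^{-L}+o(1)=o(1),
\]
uniformly over procedures. Hence $\bar\Prob_A(T\le n)\le\bar\Prob_A(F)+\alpha+\beta=o(1)$. The prior behind $\bar\Prob_A$ is supported in $\Theta(\delta)$, so $\sup_{\Theta(\delta)}\E T\ge(1-o(1))n$. Letting $\varepsilon\to0$ and recalling \eqref{valid} and \eqref{upper}, we arrive at our main result.

\begin{theorem}\label{thm:main}
Let $\delta_0\ge\mu$, and let $(T^*,D^*)$ be the procedure \eqref{rule}.
\begin{enumerate}
\item For every $K$, $\cP$ and $\alpha,\beta\in(0,1)$, we have $(T^*,D^*)\in\Delta_{\alpha,\beta}(\delta_0)$.
\item Fix $\delta\ge\delta_0$ with $\delta>\mu$, and let $N$ solve \eqref{N}. As $\alpha,\beta\to0$ with $\log K=o(L)$, the bound \eqref{upper} holds. If also \textup{(S)} holds, then
\[
\sup_{\Theta(\delta)}\E_{A,\Sigma}T^*\ \sim\ N\ \sim\ \inf_{(T,D)\in\Delta_{\alpha,\beta}(\delta_0)}\ \sup_{\Theta(\delta)}\E_{A,\Sigma}T .
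\]
\end{enumerate}
\end{theorem}

\begin{remark}
Lemma \ref{lem:J} gives three regimes.
\begin{enumerate}
\item[(a)] If $K=o(L)$, then $N\sim L/J(1,s)$. For $\delta=\delta_0$ this is $2L/\delta^2$, the sample size required with a \emph{known} matrix of separation $\delta$.
\item[(b)] If $K/L\to\kappa\in(0,2/\mu^2)$, then $N/L$ tends to the root $\nu>\kappa$ of $\nu J(1-\kappa/\nu,s)=1$. It lies strictly between $1/J(1,s)$ and $2/\mu^2$.
\item[(c)] If $K\ge2L/\mu^2$, then $N=2L/\mu^2$ for all $\delta_0$ and $\delta$. This is the sample size needed to test one stream from its own data.
\end{enumerate}
\end{remark}

\subsection{Equicorrelated streams with prior information on the number of signals}

Let $\cP=\cP_m$ and $\delta_0^2=2\mu^2/(1-\rho)$. For distinct $A,B\in\cP_m$, the vector $v=\theta_A-\theta_B$ has entries $v_i\ge\mu$ and $v_j\le-\mu$. Taking $c=e_i-e_j$ in \eqref{CS} gives $\|v\|_{M_K(\rho)}\ge\delta_0$. Equality holds when $v=\mu(e_i-e_j)$, which is an eigenvector with eigenvalue $1-\rho$. In particular $(A,M_K(\rho))\in\Theta(\delta_0)$ for all $A\in\cP_m$.

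Let $\Delta^{\rho}_{\alpha,\beta}$ be the larger class, studied in \cite{DB}, of procedures that need to be valid only for $\Sigma=M_K(\rho)$. Its members satisfy $\Prob_A(D=A)\ge1-\alpha-\beta$ and $\Prob_B(D=A)\le e^{-L}$. Wald's identity and the data processing inequality give
\begin{equation}\label{wald}
\tfrac12\|\theta_A-\theta_B\|^2_{M_K(\rho)}\ \E_{A,M_K(\rho)}T\ge(1-\alpha-\beta)L-\log2 .
\end{equation}
Comparing this with \eqref{upper} for $\delta=\delta_0$ proves the next result.

\begin{theorem}\label{thm:equi}
Let $\cP=\cP_m$, $\delta_0^2=2\mu^2/(1-\rho)$ and $2\le K=o(L)$. Suppose that $A\in\cP_m$ and its complement each contain a stream with $\mu_i=\mu$, as is automatic for a common signal strength. As $\alpha,\beta\to0$,
\[
\E_{A,M_K(\rho)}T^*\ \sim\ \sup_{(B,\Sigma)\in\Theta(\delta_0)}\E_{B,\Sigma}T^*\ \sim\ \frac{1-\rho}{\mu^2}\,L\ \sim\ \inf_{(T,D)\in\Delta^\rho_{\alpha,\beta}}\E_{A,M_K(\rho)}T .
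\]
\end{theorem}

So the optimum in \cite[Theorem 3]{DB} is attained without assuming equicorrelation, and with $K$ growing. With unequal known means, some condition on $A$ is needed for this formula. Already for $\rho=0$ and fixed $K$, the optimum is asymptotic to $2L/(\min_{i\in A}\mu_i^2+\min_{j\notin A}\mu_j^2)$ \cite[Theorem 5.3]{SF}.

\begin{remark}
Let $K$ be fixed, $\mu_i\equiv\mu$, $\rho>0$ and $\alpha=\beta$, and let $\cP_{\ell,u}$ contain sets of at least two sizes. Adding or deleting $k$ signals gives squared separation
\[
\frac{\mu^2k\,(1+(K-k-1)\rho)}{(1-\rho)(1+(K-1)\rho)}
\]
under $M_K(\rho)$. By concavity, the minimum over $1\le k\le K-1$ is at $k=1$. Any other change gives at least $2\mu^2/(1-\rho)$, which is larger. Take the value at $k=1$ as $\delta_0^2=\delta^2$. Then \eqref{upper} and \eqref{wald} show that $T^*$ is first-order optimal at every $A$, with expected sample size asymptotic to
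\[
\frac{2(1-\rho)}{\mu^2}\cdot\frac{1+(K-1)\rho}{1+(K-2)\rho}\cdot L .
\]
The middle factor is absent from \cite[Theorem 4]{DB}; by \eqref{wald} it is necessary.
\end{remark}

\section{Procedures Controlling General Error Rates}\label{sec:mte}

The comparison argument of He and Bartroff \cite{HB} transfers Theorem \ref{thm:main} to other pairs $(MTE_I,MTE_{II})$ of multiple testing error rates.

\begin{theorem}\label{thm:mte}
Suppose that $FWER_i/H\le MTE_i\le H\cdot FWER_i$ for $i=I,II$ and all procedures and configurations. Here $H\ge1$ may vary, subject to $\log H=o(L)$ and $H(\alpha\vee\beta)\to0$. Then Theorem \ref{thm:main} holds with $MTE$ in place of $FWER$, for the procedure \eqref{rule} run at levels $\alpha/H$ and $\beta/H$.
\end{theorem}

\begin{proof}
The class of procedures controlling $MTE$ on $\Theta(\delta_0)$ contains $\Delta_{\alpha/H,\beta/H}(\delta_0)$ and is contained in $\Delta_{H\alpha,H\beta}(\delta_0)$. Theorem \ref{thm:main} applies to these two classes with $L\pm\log H\sim L$ in place of $L$. By \eqref{N} and Lemma \ref{lem:J}, $N$ increases with $L$ while $N/L$ does not increase. So $N$ changes only by a factor $1+o(1)$.
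\end{proof}

The false discovery and non-discovery rates satisfy the comparison with $H=K$, since a nonzero error proportion lies in $[1/K,1]$.

\section{The Case with No Information on the Correlation}\label{sec:free}

Section 6 of \cite{DB} estimates $\mu$ and $\rho$ within the equicorrelated model, and compares the attained and nominal error levels on a logarithmic scale. Here the signal strengths are known, but we require the nominal levels to hold for \emph{every} correlation matrix. This is the case $\delta_0=\mu$. Then $\tau_0=0$ and $w_*=\bar w$, so
\[
J(h,s)=\frac12\Big[\mu^2+h\log\frac{1+\delta^2}{1+\mu^2}+(1-h)\log\frac{1-h\bar w}{1-hs}\Big].
\]
Theorem \ref{thm:main} specializes as follows.

\begin{theorem}\label{thm:free}
With $\delta_0=\mu$, the procedure \eqref{rule} controls both familywise error rates under every positive definite correlation matrix. Under \textup{(S)} and $\log K=o(L)$, it is asymptotically optimal at every separation $\delta>\mu$. If moreover $K=o(L)$, the minimax expected sample size is asymptotic to
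\[
\frac{2L}{\mu^2+\log\{(1+\delta^2)/(1+\mu^2)\}} .
\]
\end{theorem}

Thus, when $K=o(L)$, the information per observation grows quadratically in $\delta$ if the separation may be assumed. It grows only logarithmically if the data must also establish the separation.

\section{Numerical Illustration}\label{sec:num}

For $0<h<1$, equation \eqref{N} has the parametric solution $N/L=1/J(h,s)$, $K/L=(1-h)/J(h,s)$. Table \ref{tab:num} evaluates this curve and its endpoints for $\mu=0.5$ and $\delta=1$. This is the separation of $M_K(0.5)$ when the number of signals is known. The entries are values of the limit formula, not simulation estimates.

\begin{table}[ht]
\centering
\begin{tabular}{llccccc}
\toprule
& $h$ & $1$ & $0.75$ & $0.5$ & $0.25$ & $0$\\
\midrule
$\delta_0=\delta$ & $K/L$ & $0$ & $0.65$ & $1.74$ & $3.73$ & $\ge8$\\
& $N/L$ & $2.00$ & $2.60$ & $3.48$ & $4.97$ & $8$\\
\midrule
$\delta_0=\mu$ & $K/L$ & $0$ & $0.88$ & $2.27$ & $4.45$ & $\ge8$\\
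& $N/L$ & $2.78$ & $3.54$ & $4.54$ & $5.94$ & $8$\\
\bottomrule
\end{tabular}
\caption{Minimax sample size against dimension. With $\Sigma=M_K(0.5)$ known and $K$ fixed, the optimal ratio is $2$.}\label{tab:num}
\end{table}

\section{Concluding Remarks}\label{sec:end}

The saving from correlation found in \cite{DB} does not depend on the equicorrelated form of the matrix. When the matrix is unknown, it depends on the ratio of the number of streams to $|\log(\alpha\wedge\beta)|$, in the way described by \eqref{N}.

Our results are of first order, and the constant in $n_0$ is conservative. A second-order theory like that of \cite{LS} remains open in this setting. Theorem \ref{thm:main} is a minimax statement, and its least favourable matrices are nearly singular; classes with bounded condition number or sparse inverse may allow smaller samples. The rule \eqref{rule} makes up to $|\cP|-1$ comparisons at each step, which is polynomial in $K$ for a bounded number of signals but exponential in general. Finally, we have not treated unknown signal strengths.

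\begin{thebibliography}{99}\small
\bibitem{AMZ} S. Arnold, P. Masini and J. Ziegel (2026). Multivariate betting: leveraging the covariance for sequential mean testing. arXiv:2612.14533.
\bibitem{BS} J. Bartroff and J. Song (2014). Sequential tests of multiple hypotheses controlling type I and II familywise error rates. \emph{J. Statist. Plann. Inference} 153.
\bibitem{Borell} C. Borell (1975). The Brunn--Minkowski inequality in Gauss space. \emph{Invent. Math.} 30.
\bibitem{CF} A. Chaudhuri and G. Fellouris (2024). Joint sequential detection and isolation for dependent data streams. \emph{Ann. Statist.} 52. arXiv:2207.00120.
\bibitem{DaSz} K. R. Davidson and S. J. Szarek (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol. I. North-Holland.
\bibitem{DeBaron} S. K. De and M. Baron (2012). Sequential Bonferroni methods for multiple hypothesis testing with strong control of family-wise error rates I and II. \emph{Sequential Anal.} 31.
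\bibitem{DS} R. Degenne and G. Serr\'e (2026). The optimal rates of sequential testing and bandit identification. arXiv:2612.05673.
\bibitem{DB} M. Dey and S. K. Bhandari (2023). Asymptotically optimal sequential multiple testing procedures under dependence. arXiv:2309.16657.
\bibitem{Fisher} R. A. Fisher (1928). The general sampling distribution of the multiple correlation coefficient. \emph{Proc. Roy. Soc. London A} 121.
\bibitem{HB} X. He and J. Bartroff (2021). Asymptotically optimal sequential FDR and pFDR control with (or without) prior information on the number of signals. \emph{J. Statist. Plann. Inference} 210.
\bibitem{KS} J. Kiefer and R. Schwartz (1965). Admissible Bayes character of $T^2$-, $R^2$-, and other fully invariant tests for classical multivariate normal problems. \emph{Ann. Math. Statist.} 36.
\bibitem{LT} M. Ledoux and M. Talagrand (1991). \emph{Probability in Banach Spaces}. Springer.
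\bibitem{LS} J. Liu and Y. Song (2026). Sequential multiple testing: a second-order asymptotic analysis. arXiv:2603.04685.
\bibitem{POLHG} M. F. P\'erez-Ortiz, T. Lardy, R. de Heide and P. Gr\"unwald (2024). E-statistics, group invariance and anytime-valid testing. \emph{Ann. Statist.} 52. arXiv:2208.07610.
\bibitem{SBV} E. M. Saad, G. Blanchard and N. Verzelen (2023). Covariance adaptive best arm identification. arXiv:2306.02630.
\bibitem{SF} Y. Song and G. Fellouris (2017). Asymptotically optimal, sequential, multiple testing procedures with prior information on the number of signals. \emph{Electron. J. Statist.} 11.
\bibitem{WRB} L. Wasserman, A. Ramdas and S. Balakrishnan (2020). Universal inference. \emph{Proc. Natl. Acad. Sci. USA} 117.
\end{thebibliography}

\end{document}
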